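\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Natural}{\mathbb{N}}
\newcommand{\Xim}{\bm{\Xi}}
\newcommand{\av}{\bm{a}}
\newcommand{\ev}{\bm{e}}
\newcommand{\sv}{\bm{s}}
\newcommand{\uv}{\bm{u}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\zv}{\bm{z}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\innerp}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{An Elementary Convergence Proof of a DC Algorithm for Nonconvexly Regularized Convex Models}
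\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convexity-preserving regularizers reduce the bias of sparse estimation while keeping the cost function convex. Zhang and Yamada showed that a broad class of the resulting models can be solved by a difference-of-convex (DC) algorithm: the iterates are bounded, the cost decreases to its minimum, and all limit points are global minimizers. Their proof rests on the convergence theory of DC programming and on a smoothness theorem for infimal convolutions. The shorter arguments available through first-order surrogates or Bregman divergences also require the subtrahend to be smooth.

This paper proves the whole theorem without either tool. We apply one elementary inequality, once to each step of the algorithm: if a differentiable function touches a convex function from below, then so does its tangent. No regularity of the infimal convolution has to be established, and no subdifferential calculus, conjugate function or Lipschitz constant is used.
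\end{abstract}

\begin{IEEEkeywords}
convexity-preserving regularizers, nonconvexly regularized convex models, DC programming, infimal convolution, convergence analysis
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{parse} signals are commonly estimated by minimizing the sum of a data fidelity term and a regularizer. Convex regularizers tend to shrink large components, whereas nonconvex ones may create spurious local minima. Convexity-preserving regularizers \cite{selesnick2017,abe2020,alshabili2021} address both issues, since they are nonconvex but can be tuned so that the sum is convex. Zhang and Yamada \cite{zhang2023} brought these constructions together in the nonconvexly regularized convex (NRC) model
\begin{equation}\label{eq:model}
\underset{\xv\in\Real^n}{\text{minimize}}\;\; J(\xv)\coloneqq F_1(\xv)-(F_2\Box\Phi)(\Xim\xv),
\end{equation}
where $F_1,F_2$ are convex, $\Phi$ is a smooth convex function, $\Xim$ is a matrix and $\Box$ denotes infimal convolution.

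To solve (\ref{eq:model}), they proposed a difference-of-convex (DC) algorithm which alternates between two convex subproblems. Their main result \cite[Thm.~2]{zhang2023} guarantees that it reaches the global minimum in the limit. Besides the original proof, one can approach this result through first-order surrogates \cite{mairal2013} or through Bregman divergences \cite{faust2023} (see Sec.~\ref{sec:related}). These are the shortest routes we know of, and they have the following costs:
\begin{enumerate}
\item All three routes start from the differentiability of the implicitly defined subtrahend in (\ref{eq:model}) and from a formula for its gradient. This is a theorem in its own right \cite[Thm.~4.1]{beck2012}.
\item Each route then needs a convergence analysis for the abstract DC algorithm. In the original proof, this is the critical point theorem of \cite{pham1997} followed by subdifferential calculus.
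\end{enumerate}

We show that the first stage can be skipped, and that the second takes only a few lines when one works directly with the two subproblems. Our contributions are the following:
\begin{enumerate}
\item We derive the one-step estimate of the algorithm from two applications of a single tangent inequality. Only the given function $\Phi$ is ever differentiated.
\item We deduce all four assertions of \cite[Thm.~2]{zhang2023} from this estimate. The proof is self-contained, and it does not use the Lipschitz continuity of $\nabla\Phi$ assumed in \cite{zhang2023}.
\end{enumerate}
The one-step estimate is equivalent to a classical inequality for Bregman proximal methods \cite{chen1993}, and we do not claim it as new. What we simplify is the path from the hypotheses on (\ref{eq:model}) to the theorem.

Section~\ref{sec:prelim} presents the tangent inequality, the model and the algorithm, and reviews earlier proofs. Section~\ref{sec:convergence} contains the convergence analysis and a comparison with those proofs. Section~\ref{sec:conclusion} concludes the paper.

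\section{Preliminaries}\label{sec:prelim}
\subsection{Mathematical Preliminaries}
We write $\Natural=\{0,1,2,\dots\}$, and equip $\Real^m$ with the standard inner product $\innerp{\cdot}{\cdot}$ and norm $\norm{\cdot}_2$. The set on which $f:\Real^m\to\Real\cup\{+\infty\}$ is finite is $\dom f$. The class $\Gamma_0(\Real^m)$ consists of the lower semicontinuous convex functions of this kind with $\dom f\neq\emptyset$. Inequalities between functions are understood pointwise.

\begin{definition}
Let $r:\Real^m\to\Real$ be differentiable and let $\av\in\Real^m$. The \textit{tangent} of $r$ at $\av$ is the affine function
\[
\yv\mapsto r(\av)+\innerp{\nabla r(\av)}{\yv-\av}.
\]
We say that $r$ \textit{touches $f$ from below at $\av$} if $r\leq f$ and $r(\av)=f(\av)$.
\end{definition}

Our tool is the following form of the familiar first-order optimality condition. Note that $r$ need not be convex.

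\begin{proposition}[Tangent inequality]\label{prop:tangent}
Let $f:\Real^m\to\Real\cup\{+\infty\}$ be convex. If a differentiable function $r$ touches $f$ from below at $\av$, then so does the tangent of $r$ at $\av$.
\end{proposition}
\begin{proof}
For $\yv\in\dom f$ and $t\in(0,1]$, put $\yv_t\coloneqq\av+t(\yv-\av)$. Then
\[
f(\yv)-f(\av)\geq\frac{f(\yv_t)-f(\av)}{t}\geq\frac{r(\yv_t)-r(\av)}{t},
\]
and the last quotient tends to $\innerp{\nabla r(\av)}{\yv-\av}$ as $t\downarrow0$.
\end{proof}

\subsection{The NRC Model and the DC Algorithm}
Throughout, $F_1\in\Gamma_0(\Real^n)$, $F_2\in\Gamma_0(\Real^q)$, $\Xim\in\Real^{q\times n}$, and $\Phi:\Real^q\to\Real$ is convex and differentiable.\footnote{In \cite{zhang2023}, $\Phi$ and $J$ are written $\Phi_{\mathcal{P}_o}$ and $J_p(\cdot;\mathcal{P}_o)$. The tuning parameter $\mathcal{P}_o$ stays fixed, so we omit it.} Define
\begin{align*}
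G(\xv,\zv)&\coloneqq F_2(\zv)+\Phi(\Xim\xv-\zv),\\
h(\xv)&\coloneqq(F_2\Box\Phi)(\Xim\xv)=\inf_{\zv\in\Real^q}G(\xv,\zv).
\end{align*}
Then $J=F_1-h$, and $G$ is jointly convex in $(\xv,\zv)$.

\begin{assumption}\label{assump:exact}
For each $\sv\in\Real^q$, the function $F_2(\cdot)+\Phi(\sv-\cdot)$ attains its infimum.
\end{assumption}

This is \cite[Assumption~2]{zhang2023}. It makes $F_2\Box\Phi$ real-valued, which is \cite[Assumption~1]{zhang2023}. In particular, $h$ is real-valued. The \textit{overall-convexity condition} of \cite{zhang2023} reads
\begin{equation}\label{eq:occ}
(\forall\zv\in\dom F_2)\quad F_1(\cdot)-\Phi(\Xim\cdot-\zv)\ \text{is convex}.
\end{equation}
It implies that $J$ is convex and lower semicontinuous. Indeed, as observed in \cite[Thm.~1]{zhang2023},
\begin{equation}\label{eq:sup}
J=\sup_{\zv\in\dom F_2}\bigl\{F_1(\cdot)-\Phi(\Xim\cdot-\zv)-F_2(\zv)\bigr\}
\end{equation}
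is then a supremum of lower semicontinuous convex functions (Fact~\ref{fact:sup} in Appendix~\ref{app:facts}).

The method to be analyzed is Algorithm~\ref{alg:dca}. The minimizers in its two steps may be selected arbitrarily.

\begin{algorithm}
Choose $\xv_0\in\Real^n$. For $k=0,1,2,\dots$:\\
\textbf{Step 1:} select
\[
\zv_k\in\argmin_{\zv\in\Real^q}\;F_2(\zv)+\Phi(\Xim\xv_k-\zv)
\]
and set $\uv_k\coloneqq\Xim^T\nabla\Phi(\Xim\xv_k-\zv_k)$.\\
\textbf{Step 2:} select
\[
\xv_{k+1}\in\argmin_{\xv\in\Real^n}\;F_1(\xv)-\innerp{\uv_k}{\xv}.
\]
\caption{The DC algorithm \cite[Alg.~2]{zhang2023} for (\ref{eq:model})}\label{alg:dca}
\end{algorithm}

\subsection{Related Works}\label{sec:related}
Suppose that $\nabla\Phi$ is Lipschitz continuous. Then the smoothing theorem of Beck and Teboulle \cite[Thm.~4.1]{beck2012} shows that the convex function $h$ has a Lipschitz continuous gradient and that $\uv_k=\nabla h(\xv_k)$. Once this is known, Algorithm~\ref{alg:dca} becomes the standard DC algorithm for $F_1-h$, to which three lines of analysis apply. None of the results in this subsection is used in our proof.

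\subsubsection{Critical Points of DC Programs}
The proof in \cite{zhang2023} bounds $(\xv_k)$ by coercivity of $J$, and then bounds $(\uv_k)$ by continuity of $\nabla h$. These bounds allow the use of a theorem of Pham Dinh and Le Thi \cite[Thm.~3]{pham1997}, by which limit points are critical points of $F_1-h$. A subdifferential sum rule finally shows that critical points are minimizers.

\subsubsection{First-Order Surrogates}
Mairal \cite{mairal2013} treats the DC algorithm as a majorization-minimization scheme. If $\nabla h$ is $L$-Lipschitz, then
\[
J(\xv_{k+1})\leq J(\xv)+\tfrac{L}{2}\norm{\xv-\xv_k}_2^2.
\]
Following Nesterov \cite{nesterov2013}, one takes $\xv$ between $\xv_k$ and a minimizer. For convex $J$ with a bounded initial level set, this gives a scalar recursion for the cost, whose solution yields the rate $O(1/k)$ \cite[Prop.~2.2]{mairal2013}.

\subsubsection{Bregman Proximal Methods}
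The closest work is that of Faust, Fawzi and Saunderson \cite{faust2023}. With
\[
D_h(\xv,\yv)\coloneqq h(\xv)-h(\yv)-\innerp{\nabla h(\yv)}{\xv-\yv},
\]
Step 2 minimizes $J+D_h(\cdot,\xv_k)$. For convex $J$, the optimality condition of this problem and the three-point identity of Chen and Teboulle \cite{chen1993} give
\begin{equation}\label{eq:bregman}
J(\xv_{k+1})\leq J(\xv)+D_h(\xv,\xv_k)-D_h(\xv,\xv_{k+1}),
\end{equation}
which telescopes. Byrne \cite{byrne2008} formulated an abstract version of this mechanism, and \cite{oikonomidis2025} extends it to generalized convexity.

We also mention the recent short analysis of Gratton and Toint \cite{gratton2026}. It estimates gradient norms and requires a differentiable, strongly convex minuend, so it does not cover (\ref{eq:model}).

\section{Convergence of the DC Algorithm}\label{sec:convergence}
\subsection{Derivation of the One-Step Estimate}
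Instead of studying $h$, we freeze the minimizer found in Step~1.\footnote{Freezing the inner minimizer is the classical device behind envelope theorems \cite{benveniste1979}. It also defines the variational surrogates of \cite{mairal2013}.} Since $\zv_k\in\dom F_2$, the function $H_k\coloneqq G(\cdot,\zv_k)$ is real-valued and differentiable. By construction,
\begin{equation}\label{eq:majorant}
h\leq H_k,\qquad h(\xv_k)=H_k(\xv_k),
\end{equation}
and the tangent of $H_k$ at $\xv_k$ is
\begin{equation}\label{eq:hk}
h_k(\xv)\coloneqq h(\xv_k)+\innerp{\uv_k}{\xv-\xv_k}.
\end{equation}
Each step of Algorithm~\ref{alg:dca} now supplies one inequality.

\begin{lemma}\label{lemma:step}
Let Assumption~\ref{assump:exact} hold and let $J$ be convex. Then, for all $k\in\Natural$,
\begin{align}
h_k&\leq h,\label{eq:step1}\\
J(\xv_{k+1})+h_k-h_{k+1}&\leq J.\label{eq:step2}
\end{align}
\end{lemma}
\begin{proof}
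Step 1 says that $h(\xv_k)-\Phi(\Xim\xv_k-\zv)\leq F_2(\zv)$ for all $\zv$, with equality at $\zv_k$. Hence
\[
r(\xv,\zv)\coloneqq h(\xv_k)-\Phi(\Xim\xv_k-\zv)+\Phi(\Xim\xv-\zv)
\]
touches $G$ from below at $(\xv_k,\zv_k)$. At that point, $r$ has value $h(\xv_k)$ and gradient $(\uv_k,\bm{0})$. Proposition~\ref{prop:tangent} gives $h_k(\xv)\leq G(\xv,\zv)$, and minimizing over $\zv$ yields (\ref{eq:step1}).

Step 2 says that $c_k+h_k$ touches $F_1$ from below at $\xv_{k+1}$, where $c_k\coloneqq F_1(\xv_{k+1})-h_k(\xv_{k+1})\in\Real$. By (\ref{eq:majorant}), the function $c_k+h_k-H_{k+1}$ therefore touches $F_1-h=J$ from below at $\xv_{k+1}$. Proposition~\ref{prop:tangent} gives
\[
c_k+h_k-h_{k+1}\leq J.
\]
Since $c_k\geq J(\xv_{k+1})$ by (\ref{eq:step1}), this proves (\ref{eq:step2}).
\end{proof}

\subsection{Convergence Properties}
The remaining hypothesis is \cite[Assumption~3]{zhang2023}.

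\begin{assumption}\label{assump:argmin}
The global minimizers of $J$ form a nonempty bounded set.
\end{assumption}

At a minimizer $\xv_\star$, Lemma~\ref{lemma:step} says that $h_k(\xv_\star)$ grows in every iteration by at least the remaining error in the cost, yet never exceeds $h(\xv_\star)$. The error must therefore vanish. This observation leads to the theorem of Zhang and Yamada.

\begin{theorem}[{cf.\ \cite[Thm.~2]{zhang2023}}]\label{thm:main}
Let Assumptions~\ref{assump:exact} and~\ref{assump:argmin} and condition (\ref{eq:occ}) hold, and put $\alpha\coloneqq\min_{\xv\in\Real^n}J(\xv)$. Any sequences $(\xv_k)_{k\in\Natural}$ and $(\uv_k)_{k\in\Natural}$ produced by Algorithm~\ref{alg:dca} have the following properties:
\begin{enumerate}
\item $J(\xv_{k+1})\leq J(\xv_k)$ for all $k\in\Natural$;
\item both sequences are bounded;
\item $J(\bar{\xv})=\alpha$ whenever $\bar{\xv}$ is a limit point of $(\xv_k)_{k\in\Natural}$;
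\item $J(\xv_k)\to\alpha$ as $k\to+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The initial point is allowed to lie outside $\dom F_1$. Boundedness of the solution set is used only to bound $(\xv_k)_{k\in\Natural}$.

\begin{remark}[Convergence rate]
Sum (\ref{eq:step2}) at a minimizer $\xv_\star$ over the first $k\geq1$ iterations. By Theorem~\ref{thm:main}-1) and (\ref{eq:step1}),
\[
J(\xv_k)-\alpha\leq\frac{h(\xv_\star)-h_0(\xv_\star)}{k}.
\]
Thus the known rate of the Bregman analysis \cite{chen1993,faust2023} is retained.
\end{remark}

\begin{remark}[Role of the smoothing function]
Convexity of $J$ and $h$ alone does not suffice for a general DC program. In \cite[Example~4]{zhang2023}, $h(x)=\max\{|x|-1,0\}$ and $J(x)=|x|$, and the DC iteration can stay at $x_k=u_k=1$ forever. There, $h$ has no differentiable majorant that agrees with it at $1$. In our proof, (\ref{eq:majorant}) is what excludes this behavior, and it holds by the definition of an infimum.
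\end{remark}

\subsection{Comparison with Existing Proofs}
Once $\uv_k=\nabla h(\xv_k)$ is known, one has $h-h_k=D_h(\cdot,\xv_k)$, so (\ref{eq:step2}) is the same inequality as (\ref{eq:bregman}). The present proof is simpler than those of Section~\ref{sec:related} in three respects:
\begin{enumerate}
\item It has no smoothing stage. The earlier routes need to know that $h$ is convex, that it is differentiable, and that Step 1 computes its gradient. We neither prove nor invoke these statements.
\item The estimate (\ref{eq:step2}) is obtained by replacing $H_{k+1}$ with its tangent. This one operation takes the place of the critical point theorem and sum rule in \cite{zhang2023}, of the quadratic bound and scalar recursion in \cite{mairal2013}, and of the proximal reformulation, optimality condition and three-point identity behind (\ref{eq:bregman}).
\item The boundedness of $(\uv_k)_{k\in\Natural}$ comes from the same monotone sequence as the convergence of the cost. It uses only the finiteness of $h$ at $2n$ points, rather than continuity of $\nabla h$ and boundedness of $(\xv_k)_{k\in\Natural}$.
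\end{enumerate}

\section{Conclusion}\label{sec:conclusion}
We have given a self-contained proof of the convergence theorem of Zhang and Yamada for NRC models. Each step of their DC algorithm exhibits a differentiable function that touches a convex function from below. Passing to the two tangents yields two inequalities, from which we have deduced the whole theorem without any regularity theory for the infimal convolution.

\appendices

\section{Known Facts}\label{app:facts}
Apart from elementary calculus and the definition of convexity, we use only the following textbook facts (see, e.g., \cite{bauschke2017}).

\begin{fact}\label{fact:sup}
A pointwise supremum of lower semicontinuous convex functions is lower semicontinuous and convex, because its epigraph is an intersection of closed convex sets.
\end{fact}

\begin{fact}[Weierstrass]\label{fact:weierstrass}
A lower semicontinuous function with values in $\Real\cup\{+\infty\}$ attains its infimum on each nonempty compact set.
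\end{fact}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
By (\ref{eq:sup}), $J$ is convex and lower semicontinuous, so Lemma~\ref{lemma:step} applies. Fix a minimizer $\xv_\star$. We prove the assertions in the order 1), 4), 3), 2).

\smallskip\noindent
1) Evaluate (\ref{eq:step2}) at $\xv_k$, and note that $h_k(\xv_k)=h(\xv_k)\geq h_{k+1}(\xv_k)$ by (\ref{eq:step1}).

\smallskip\noindent
4) Evaluating (\ref{eq:step2}) at $\xv_\star$ gives
\begin{equation}\label{eq:increments}
0\leq J(\xv_{k+1})-\alpha\leq h_{k+1}(\xv_\star)-h_k(\xv_\star).
\end{equation}
Hence $(h_k(\xv_\star))_{k\in\Natural}$ is nondecreasing. It is bounded above by $h(\xv_\star)$, so its increments tend to zero and $J(\xv_k)\to\alpha$.

\smallskip\noindent
3) Lower semicontinuity and 4) give $\alpha\leq J(\bar{\xv})\leq\lim_{k}J(\xv_k)=\alpha$.

\smallskip\noindent
2) Let $\ev$ be a standard basis vector of $\Real^n$ or its negative. By (\ref{eq:hk}), (\ref{eq:step1}) and (\ref{eq:increments}),
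\begin{align*}
\innerp{\uv_k}{\ev}&=h_k(\xv_\star+\ev)-h_k(\xv_\star)\\
&\leq h(\xv_\star+\ev)-h_0(\xv_\star).
\end{align*}
The last expression is finite and independent of $k$, so $(\uv_k)_{k\in\Natural}$ is bounded.

Finally, take an open ball centered at $\xv_\star$ that contains all minimizers, and let $S$ be its boundary sphere. By Fact~\ref{fact:weierstrass}, $\beta\coloneqq\inf_{S}J\in(\alpha,+\infty]$. If $\xv_k$ is not in the ball, the segment from $\xv_\star$ to $\xv_k$ meets $S$ at some point $\yv$, and convexity gives
\[
\beta\leq J(\yv)\leq\max\{J(\xv_\star),J(\xv_k)\}=J(\xv_k).
\]
By 4), this happens for only finitely many $k$. Hence $(\xv_k)_{k\in\Natural}$ is bounded.
\end{proof}

\end{document}
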